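# An Eckart–Young Theorem for Functional Inverse Regression with Gaussian Predictors and Log-concave Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional inverse regression, sliced or slicing-free, is usually justified by assuming a finite-dimensional central subspace and a coverage condition. The first assumption typically fails for a functional response, and the second is hard to check. We show that neither is needed when the predictor is Gaussian and the likelihood is log-concave in the predictor. For any subspace, the squared standardized Wasserstein distance to the nearest model in which that subspace is sufficient lies between one and four times the inverse regression variance that the subspace discards. The response may be scalar, categorical or functional. Thus coverage holds automatically, and the leading inverse regression directions are nearly optimal in every dimension. Under the same assumptions, a slicing-free estimator for Hilbert-valued responses satisfies an oracle inequality with no eigenvalue gap. It is minimax rate optimal over $k$-index models whose predictor and response approximation errors obey a common polynomial bound, provided $k$ is not too large.

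## 1 Introduction

Sufficient dimension reduction (SDR) replaces a predictor $X$ by a few linear indices that retain what $X$ says about a response $Y$. A closed subspace $S$ is *sufficient* if $Y\perp\!\!\!\perp X\mid P_SX$. The smallest such subspace, when it exists, is the *central subspace* $\mathcal S_{Y|X}$.

Sliced inverse regression (SIR; Li, 1991) looks for this subspace through $\operatorname{var}(\mathbb E[X|Y])$. Slicing can be avoided by cumulating over slices (Zhu, Zhu and Feng, 2010), or by using the martingale difference divergence matrix (Lee and Shao, 2018; Mai et al., 2025).

Ferré and Yao (2003) extended SIR to functional predictors, and Chen et al. (2023) proved that this extension is minimax rate optimal. Tian, Yu and Chen (2023) introduced the martingale difference divergence operator (MDDO) and the associated functional slicing-free inverse regression (FSFIR). They observed that the MDDO can split off the part of $X$ that is conditionally mean independent of $Y$. They left open a decision-theoretic analysis and the case of high-dimensional or functional responses.

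These functional results assume that $\mathcal S_{Y|X}$ has a finite dimension $d$. They also assume *coverage*, namely that $\operatorname{var}(\mathbb E[X|Y])$ has rank $d$. Coverage is what turns conditional mean independence into the conditional independence that SDR requires. For a functional response the first assumption already fails in linear regression, where each time point may have its own index. One keeps a few directions anyway, and the question becomes: **what is lost by keeping only the leading inverse regression directions, and could other directions do much better?**

The closest answers come from Bayesian inverse problems. Spantini et al. (2015) settle the linear Gaussian case. Zahm et al. (2022), Baptista, Marzouk and Zahm (2022) and Baptista, Hosseini and Hsu (2026) give upper bounds for nonlinear models. These use gradients of the likelihood, which are unavailable when the link is unknown. Polette et al. (2026) propose a gradient-free indicator based on posterior covariances and justify it in the linear Gaussian case.

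In this paper we answer the question, from both sides, for Gaussian predictors and log-concave likelihoods.

### 1.1 Major contributions

Let $\Lambda$ be the covariance operator of $\mathbb E[X|Y]$ after standardizing $X$. Let $\mathcal L(U)$ be the least mean squared standardized perturbation of $X$ that preserves its law and makes a subspace $U$ of indices sufficient.

First, for a Gaussian predictor and a likelihood that is log-concave in $x$, we prove that

$$
\operatorname{tr}(P_{U^\perp}\Lambda)\le \mathcal L(U)\le 4\operatorname{tr}(P_{U^\perp}\Lambda)\qquad\text{for every closed subspace }U. \tag{1.1}
$$

The constants do not depend on the link, the noise level or any dimension. Hence the tail sum of the SIR eigenvalues measures the squared distance to the set of $k$-index models, as the tail sum of squared singular values does for matrices of rank $k$. Coverage follows. A similar inequality holds for mutual information, either after adding noise to $X$ or under a curvature bound.

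Second, we show that under a log-concave, upper semicontinuous likelihood, the MDDO vanishes only under full independence. This holds for non-Gaussian predictors as well.

Finally, in the setting of (1.1) with a Hilbert-valued response, we give a slicing-free estimator and an oracle inequality for its loss. We prove a matching lower bound for $k$-index models whose two approximation errors obey a common polynomial bound, for a stated range of $k$.

The proof of (1.1) builds on the theory of strongly log-concave measures. Such a measure splits off a Gaussian factor in any direction of extremal variance (Cheng and Zhou, 2017; De Philippis and Figalli, 2017). Vempala (2010) used a related loss of variance to learn convex sets. Our coverage statement could be deduced from this rigidity, but (1.1) needs a quantitative form. Courtade and Fathi (2020) proved $W_1$ bounds that grow with the number of split directions, and noted that they lacked a $W_2$ bound for partial splitting. Lemma 2 gives one, for linear directions, in a trace form that allows infinitely many of them. As in De Philippis and Figalli, the starting point is Caffarelli's contraction theorem.

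Section 2 reviews the MDDO and introduces the likelihood assumption. Section 3 contains the main results, and Section 4 treats estimation. Section 5 gives examples showing the role of each assumption, and Section 6 concludes. Proofs are in the appendices.

### Notations

The predictor takes values in a separable real Hilbert space $\mathcal H$, with $\mathbb EX=0$ and $\mathbb E\|X\|^2<\infty$. Its covariance operator $\Gamma$ is injective, with eigenpairs $(\lambda_j,\phi_j)$. The response takes values in a Polish space $\mathcal Y$, and $(X',Y')$ is an independent copy of $(X,Y)$.

We write $P_U$ for the orthogonal projection onto $U$ and $\operatorname{Im}$ for the closed image. For a projection $P$ and a positive operator $T$, $\operatorname{tr}(PT)$ means $\operatorname{tr}(PTP)\in[0,\infty]$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_F$. The symbols $\gamma$, $W_2$, $\mathrm{KL}$ and $I(\cdot\,;\cdot)$ denote the standard Gaussian measure, the quadratic Wasserstein distance, relative entropy and mutual information. Constants $C$ are universal.

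## 2 MDDO under a Log-concave Likelihood

### 2.1 Review of the MDDO

The following assumption is needed only where distances between responses are used.

**Assumption 1.** $\mathcal Y$ is a separable Hilbert space and $\mathbb E\|Y\|^2<\infty$.

The MDDO is $M=-\mathbb E[X\otimes X'\,\|Y-Y'\|]$. Let $\mathcal K$ be the reproducing kernel Hilbert space of the kernel

$$\kappa(y,y')=\|y\|+\|y'\|-\|y-y'\|.$$

Since $X$ is centered, $\langle M\beta,\beta\rangle=\|\mathbb E[\langle\beta,X\rangle\kappa(Y,\cdot)]\|_{\mathcal K}^2$. Separable Hilbert spaces have strong negative type (Lyons, 2013; see also Lee, Zhang and Shao, 2020). Hence, for every centered square-integrable real variable $V$,

$$
\mathbb E[V\kappa(Y,\cdot)]=0\iff \mathbb E[V|Y]=0. \tag{2.1}
$$

The null space of $M$ therefore consists of the directions that are conditionally mean independent of $Y$.

### 2.2 Log-concave likelihoods

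**Assumption 2.** Given $X=x$, the response has a probability density $p(\cdot|x)$ with respect to a fixed $\sigma$-finite measure $\nu$, for every $x\in\mathcal H$. The function $p$ is jointly Borel, and $x\mapsto p(y|x)$ is log-concave for every $y$.

Neither $p$ nor $\nu$ is assumed known. No regularity in $y$ is required, and the assumption is unaffected by relabeling the response. It covers the following models.

- Function-on-function regression, $dY(t)=\langle\beta_t,X\rangle dt+\sigma\,dB(t)$, with Brownian motion $B$ and $\int_0^1\|\beta_t\|^2dt<\infty$.
- Poisson processes with intensity $h_0(t)e^{\langle\beta_t,X\rangle}$, and survival times with this hazard and independent censoring.
- Generalized linear models with canonical links and any number of responses.
- Multivariate linear models with a log-concave error density, observed through unknown strictly monotone transformations.
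- Multinomial logit and probit models, and noiseless classification into convex cells.

In the first two cases the structural dimension is typically infinite. The assumption generally excludes additive noise around a nonlinear link, such as $Y=\langle\beta,X\rangle^3+\varepsilon$.

**Theorem 1.** *Suppose Assumption 2 holds and $p(y|\cdot)$ is upper semicontinuous for every $y$. Whatever the law of $X$, a closed subspace $S$ is sufficient if and only if*

$$\mathbb E[X\mid P_SX,Y]=\mathbb E[X\mid P_SX].$$

*In particular, under Assumption 1, $M=0$ if and only if $X$ and $Y$ are independent.*

The proof is a Jensen argument, similar to one used for convex losses by Gopalan et al. (2022). For $S\ne\{0\}$ the criterion still conditions on $P_SX$. We next show that for a Gaussian predictor the ordinary inverse regression suffices, and we make this quantitative.

## 3 Approximate Sufficiency via Inverse Regression

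### 3.1 The loss of a reduction

**Assumption 3.** $X$ is Gaussian.

Write $X=\sum_j\sqrt{\lambda_j}\,\omega_j\phi_j$ with independent standard normal $\omega_j$. For $u\in\mathcal H$ put

$$
\xi(u)=\sum_j\langle u,\phi_j\rangle\omega_j,\qquad \zeta(u)=\mathbb E[\xi(u)|Y],\qquad \langle\Lambda u,v\rangle=\mathbb E[\zeta(u)\zeta(v)].
$$

Then $0\preceq\Lambda\preceq I$ and $\Gamma^{1/2}\Lambda\Gamma^{1/2}=\operatorname{var}(\mathbb E[X|Y])$.

For a closed subspace $U$, let $\xi_U=\{\xi(u):u\in U\}$. We call $U$ sufficient if $Y\perp\!\!\!\perp X\mid\xi_U$. Since $\langle\beta,X\rangle=\xi(\Gamma^{1/2}\beta)$, a subspace $S$ of index functions corresponds to the closure of $\Gamma^{1/2}S$. As in Hsing and Ren (2009), limits of ordinary indices are also allowed.

**Definition 1.** The *loss* of $U$ is

$$
\mathcal L(U)=\inf_{\widetilde X}\ \mathbb E\sum_j\lambda_j^{-1}\langle X-\widetilde X,\phi_j\rangle^2 .
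$$

The infimum is over all $\widetilde X$, defined jointly with $(X,Y)$, such that $\widetilde X$ has the law of $X$ and $U$ is sufficient for $(\widetilde X,Y)$. The *discarded variance* is $\tau(U)=\operatorname{tr}(P_{U^\perp}\Lambda)$.

Thus $\mathcal L(U)$ is the squared Mahalanobis–Wasserstein distance to the models in which $U$ is sufficient, with the response held fixed. It depends on the whole joint law, while $\tau(U)$ depends only on first inverse moments.

### 3.2 Principle of the reduction

Let $X^U$ be obtained from $X$ by keeping $\xi_U$ and replacing $\xi_{U^\perp}$ by an independent copy.

**Theorem 2.** *Under Assumptions 2 and 3, every closed subspace $U$ satisfies*

$$\tau(U)\le\mathcal L(U)\le4\tau(U).$$

*The upper bound is achieved by some $\widetilde X$ for which $(\widetilde X,Y)$ has the law of $(X^U,Y)$. The lower bound does not require Assumption 2.*

The theorem has a direct meaning for prediction. Suppose the loss incurred by a decision rule is $K$-Lipschitz in $x$ for the Mahalanobis norm. Applying the rule to $X^U$ gives a randomized rule that uses only $\xi_U$, and its risk is larger by at most $2K\sqrt{\tau(U)}$.

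**Corollary 1 (coverage).** *Under Assumptions 2 and 3, $U_0=\operatorname{Im}\Lambda$ is the smallest sufficient closed subspace of standardized indices. If Assumption 1 also holds, then $\operatorname{Im}M=\overline{\Gamma^{1/2}U_0}$. If moreover $\mathcal S_{Y|X}$ exists and has finite dimension $d$, then $\operatorname{var}(\mathbb E[X|Y])$ has rank $d$ and $\operatorname{Im}M=\Gamma\mathcal S_{Y|X}$.*

The last identity is Corollary 1 of Tian, Yu and Chen (2023), with coverage now a conclusion.

When $\operatorname{tr}\Lambda<\infty$, let $\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of $\Lambda$. Let $U_k$ be the span of $k$ leading eigenvectors, and put $\tau_k=\sum_{j>k}\rho_j$.

**Corollary 2 (Eckart–Young property).** *Under Assumptions 2 and 3, if $\operatorname{tr}\Lambda<\infty$, then for every $k$,*

$$
\tau_k\le\inf_{\dim U\le k}\mathcal L(U)\le\mathcal L(U_k)\le4\tau_k .
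$$

No other choice of $k$ linear indices can therefore beat inverse regression by more than a factor of four. This includes choices made with full knowledge of the model.

Huang, Tian and Lin (2023) showed that a small $\rho_d$ makes a $d$-dimensional central subspace hard to estimate. Under our assumptions it also makes the last direction nearly irrelevant: the model is within squared distance $4\rho_d$ of one with $d-1$ indices.

The same trace controls the loss of information. For $0<t<1$, let $X^t=\sqrt t\,X+\sqrt{1-t}\,X'$, with standardized indices $\xi^t$.

**Theorem 3.** *Suppose Assumptions 2 and 3 hold, and let $U$ be a closed subspace.*

*(i) For every $0<t<1$,*

$$\frac t2\,\tau(U)\le I(Y;X^t\mid\xi^t_U)\le\frac{t}{2(1-t)}\,\tau(U).$$

*(ii) Always $I(Y;X\mid\xi_U)\ge\tau(U)/2$. Suppose that $p>0$ and that $u\mapsto\log p(y|x+\Gamma^{1/2}u)+L\|u\|^2/2$ is convex for all $x,y$. Then*

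$$I(Y;X\mid\xi_U)\le\frac{1+L}{2}\,\tau(U).$$

Taking $U=\{0\}$ shows that $\operatorname{tr}\Lambda<\infty$ whenever $I(X;Y)<\infty$. The curvature condition in (ii) holds for the function-on-function and multinomial logit models.

## 4 A Slicing-free Algorithm and Its Convergence Rate

### 4.1 Algorithm

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. Fix linearly independent functions $e_1,e_2,\ldots$ in $\mathcal H$. They need not be eigenfunctions of $\Gamma$.

> **Algorithm 1.** Input: integers $k\le m\le n$.
>
> 1. Form the $n\times m$ matrix $\mathbb X=(\langle e_j,X_i\rangle)$.
> 2. Form $\mathbb K=-J(\|Y_i-Y_j\|)_{i,j}J$, where $J=I-\mathbf 1\mathbf 1^\top/n$.
> 3. Let $W$ project onto the span of $\mathbf 1$ and the eigenvectors of $\mathbb K$ for its $m$ largest positive eigenvalues. Use all positive eigenvalues if there are fewer than $m$.
> 4. Find the $k$ leading solutions $\hat v_1,\ldots,\hat v_k$ of $\mathbb X^\top W\mathbb Xv=\hat\rho\,\mathbb X^\top\mathbb Xv$.
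>
> Return $\widehat S=\operatorname{span}\{\sum_j\hat v_{lj}e_j:l\le k\}$.

The sample MDDO of the scores is $n^{-2}\mathbb X^\top\mathbb K\mathbb X$. Algorithm 1 flattens the leading spectrum of $\mathbb K$, for a reason shown in Example 5. Like FSFIR, it needs only $k$ and $m$. It is a canonical correlation method in the sense of Fung et al. (2002), with a response basis computed from distances.

### 4.2 Convergence rate

Put $\widehat U=\Gamma^{1/2}\widehat S$ and $V_m=\Gamma^{1/2}\operatorname{span}\{e_1,\ldots,e_m\}$. Take an orthonormal basis $u_1,\ldots,u_m$ of $V_m$, and let $\mathbb Z$ be the $n\times m$ matrix with entries $\mathbb E[\xi_i(u_j)|Y_i]$. The approximation errors on the predictor side and the response side are

$$
a_m=\tau(V_m),\qquad b_m=n^{-1}\mathbb E\|(I-W)\mathbb Z\|_F^2 .
$$

**Theorem 4.** *Suppose Assumptions 1–3 hold and $\operatorname{tr}\Lambda<\infty$. If $k\ge1$ and $\max(k,\log n)\le m\le n$, then*

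$$
\mathbb E\,\mathcal L(\widehat U)\le C\Big\{\inf_{\dim U\le k}\mathcal L(U)+a_m+b_m+\frac{km}{n}\Big\}.
$$

No structural dimension, eigenvalue gap or minimal signal strength is assumed. To bound $b_m$, define

$$
\Omega(\epsilon)=\inf_G\Big\{\sum_j\operatorname{var}\big(\zeta(\phi_j)-(G\phi_j)(Y)\big)+\epsilon\|G\|_F^2\Big\},
$$

where $G$ ranges over Hilbert–Schmidt operators from $\mathcal H$ to $\mathcal K$. Define the standardized MDDO by $\langle\bar Mu,u\rangle=\|\mathbb E[\xi(u)\kappa(Y,\cdot)]\|_{\mathcal K}^2$, so that $M=\Gamma^{1/2}\bar M\Gamma^{1/2}$.

**Proposition 1.** *Suppose Assumptions 1 and 3 hold and $\operatorname{tr}\Lambda<\infty$.*

*(i) $\Omega(\epsilon)\to0$ as $\epsilon\to0$.*

*(ii) $b_m\le2\,\Omega(\mathbb E\|Y-Y'\|/m)$. If $Y$ takes at most $m+1$ values, then $b_m=0$.*

*(iii) $\tau(U)\le\Omega(\epsilon)+\epsilon^{-1}\operatorname{tr}(P_{U^\perp}\bar M)$ for every closed $U$ and every $\epsilon>0$.*

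Suppose the $e_j$ have dense span. In Theorem 4, all terms after the first then vanish when $m\to\infty$ and $km/n\to0$, with no smoothness assumption on the model. Part (iii) and Theorem 2 show that the MDDO itself bounds the loss.

For the minimax result, fix $\Gamma$, $(e_j)$, $s>0$ and a nonzero response Hilbert space. Let $\mathcal P_n(k,s)$ be the class of laws that satisfy Assumptions 1–3, have $\operatorname{rank}\Lambda\le k$, and obey $a_m+b_m\le m^{-2s}$ for $2k\le m\le n$.

**Theorem 5.** *Let $m_*=\lfloor(n/k)^{1/(2s+1)}\rfloor$, and suppose $m_*\ge\max(6k,\log n)$. Then, with constants depending only on $s$,*

$$
\inf_{\widehat U:\ \dim\widehat U\le k}\ \sup_{\mathcal P_n(k,s)}\mathbb E\,\mathcal L(\widehat U)\asymp\Big(\frac kn\Big)^{2s/(2s+1)} .
$$

*Algorithm 1 with $m=m_*$ attains this rate.*

The class contains models with arbitrarily weak directions, for which the central subspace cannot be estimated uniformly well.

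## 5 Examples

Below, $\varepsilon,\varepsilon_1,\varepsilon_2$ are independent standard normal errors. Except in Example 3, $X$ is Gaussian.

**Example 1 (the constants).** Let $Y=\omega_1+\sigma\varepsilon$ and $\rho=(1+\sigma^2)^{-1}$. Then $\tau(\{0\})=\rho$ and $\mathcal L(\{0\})=2(1-\sqrt{1-\rho})$. Their ratio ranges over $(1,2)$. So the lower constant in Theorem 2 is sharp, and the upper constant cannot be smaller than 2.

**Example 2 (log-concavity).** If $Y=\omega_1^2+\varepsilon$, then $\Lambda=0$ although $Y$ depends on $X$. Assumption 2 cannot be dropped.

**Example 3 (the predictor law).** For $X\in\mathbb R^2$, let $Y$ record the largest of $X_1+X_2$, $1$ and $X_1-X_2$. Each of the three convex cells has interior points on both sides of the line $x_1=0$. Hence there is a centered positive density with $\mathbb E[X_1|Y]=0$. The central subspace is $\mathbb R^2$, yet $\operatorname{var}(\mathbb E[X|Y])$ has rank one. Corollary 1 therefore needs a restriction on the law of $X$.

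**Example 4 (noise in Theorem 3).** Let $Y=\operatorname{sign}(\omega_1\cos\theta+\omega_2\sin\theta)$ and $U=\operatorname{span}\{\phi_1\}$. Then $\tau(U)=(2/\pi)\sin^2\theta$, whereas $I(Y;X|\xi_U)\asymp\theta$ as $\theta\downarrow0$. The upper bounds in Theorem 3 need either added noise or a curvature bound.

**Example 5 (flattening the MDDO).** Let $Y=(\delta(\omega_1+\varepsilon_1),\ \eta\omega_2+\varepsilon_2)$ with $0<\eta<1$. The nonzero eigenvalues of $\Lambda$ are $1/2$ and $\eta^2/(1+\eta^2)$, for every $\delta>0$. The MDDO is diagonal, and its first entry vanishes as $\delta\to0$. For small $\delta$ its leading direction is $\phi_2$, with loss at least $1/2$. The direction $\phi_1$ has loss at most $4\eta^2$.

## 6 Concluding Remarks

For Gaussian predictors and log-concave likelihoods, first inverse moments determine how far any subspace is from being sufficient, up to a universal factor. This gives the eigenvalues of inverse regression a meaning when no exact low-dimensional model exists, as is usual for functional responses.

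We have not found the best upper constant in Theorem 2. We also do not claim that Algorithm 1 is optimal when $b_m$ decays more slowly than $a_m$. Example 3 shows that a general non-Gaussian theory must use more than $\operatorname{var}(\mathbb E[X|Y])$, and Theorem 1 suggests conditioning on the indices already found.

## Appendix A. Proof of Theorem 1

Sufficiency clearly implies the stated identity. For the converse, first let $\pi$ be any law on $\mathcal H$ with finite first moment and mean $\bar x$. Put

$$\bar p(y)=\int p(y|x)\,\pi(dx),\qquad \pi_y(dx)=\frac{p(y|x)\,\pi(dx)}{\bar p(y)}.$$

Suppose $\pi_y$ has mean $\bar x$ for $\bar p\nu$-almost every $y$.

An upper semicontinuous concave function is the infimum of its continuous affine majorants, so Jensen's inequality applies to $\log p(y|\cdot)$. It gives

$$
\log p(y|\bar x)\ge\int\log p(y|x)\,\pi_y(dx)=\log\bar p(y)+\mathrm{KL}(\pi_y\|\pi).
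$$

Exponentiating and integrating over $y$ yields

$$1\ge\int e^{\mathrm{KL}(\pi_y\|\pi)}\,\bar p(y)\,\nu(dy).$$

Hence $\pi_y=\pi$ almost everywhere.

Apply this with $\pi$ the conditional law of $X$ given $P_SX=v$, for almost every $v$. This proves that $S$ is sufficient. The last assertion follows from (2.1) with $S=\{0\}$. ∎

## Appendix B. Proof of Theorem 2 and Its Corollaries

We use the following known results.

**(F1)** If $\mu=h\gamma$ is a probability measure on $\mathbb R^r$ and $h\ge0$ is log-concave, then $\mu$ is the image of $\gamma$ under a 1-Lipschitz map $T$ that is the gradient of a convex function (Caffarelli, 2000; Fathi, Gozlan and Prod'homme, 2020).

**(F2)** For Lipschitz $f$, the Gaussian Poincaré inequality states that $\operatorname{var}_\gamma f\le\mathbb E_\gamma|\nabla f|^2$. Gaussian concentration states that $\mathbb E_\gamma e^{f-\mathbb E_\gamma f}\le e^{\operatorname{Lip}(f)^2/2}$.

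**(F3)** Let $N$ be a Gaussian element of $\mathcal H$, and let $f\ge0$ be Borel and log-concave. Then $x\mapsto\mathbb Ef(x+N)$ is log-concave. This follows from the log-concavity of Gaussian measures (Borell, 1974), by applying the one-dimensional Prékopa–Leindler inequality to the measures of level sets.

**Lemma 1.** *Suppose Assumptions 2 and 3 hold. Let $u_1,\ldots,u_r$ be orthonormal and $Z=(\xi(u_j))_{j\le r}$. For almost every $y$, the conditional law $\mu_y$ of $Z$ given $Y=y$ is $h_y\gamma$ with $h_y$ log-concave. Its mean $\bar z_y$ and covariance $\Sigma_y$ satisfy*

$$
\mathbb E[\bar z_Y\bar z_Y^\top]=\mathbb E[I-\Sigma_Y]=(\langle\Lambda u_i,u_j\rangle)_{i,j\le r}. \tag{B.1}
$$

*Proof.* The residual $N=X-\sum_jZ_j\Gamma^{1/2}u_j$ is Gaussian and independent of $Z$. By Bayes' formula,

$$
h_y(z)\propto\mathbb E\,p\Big(y\,\Big|\,\sum_jz_j\Gamma^{1/2}u_j+N\Big), \tag{B.2}
$$

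which is log-concave by (F3). Identity (B.1) is the law of total variance. ∎

For a law $\mu$ on $\mathbb R^r$ and an orthogonal projection $P$, put $Q=I-P$. Let $\mu^P$ be the law of $PZ+QG$, where $Z\sim\mu$ and $G\sim\gamma$ are independent.

**Lemma 2.** *Let $\mu=h\gamma$ with $h$ log-concave, and let $\mu$ have mean $\bar z$ and covariance $\Sigma$. Then*

$$W_2^2(\mu,\mu^P)\le|Q\bar z|^2+3\operatorname{tr}\{Q(I-\Sigma)\}.$$

*Proof.* Take $T$ from (F1), and let $G,G'$ be independent with law $\gamma$. The Jacobian $A=DT(G)$ is almost surely symmetric, with $0\preceq A\preceq I$. Define

$$
Z=T(G),\qquad \widetilde Z=PT(PG+QG')+QG .
$$

The vector $PG+QG'$ has law $\gamma$ and is independent of $QG$. Hence $Z\sim\mu$ and $\widetilde Z\sim\mu^P$.

Given $PG$, the vectors $PZ$ and $P\widetilde Z$ are independent and identically distributed. Apply the Poincaré inequality in the variable $QG$ and use $PQ=0$:

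$$
\mathbb E|P(Z-\widetilde Z)|^2\le2\,\mathbb E\|PAQ\|_F^2=2\,\mathbb E\|P(I-A)Q\|_F^2\le2\,\mathbb E\|(I-A)Q\|_F^2 .
$$

Next, $Q(Z-\widetilde Z)=Q(T(G)-G)$ has mean $Q\bar z$. The Poincaré inequality and the symmetry of $A$ give

$$
\mathbb E|Q(Z-\widetilde Z)|^2\le|Q\bar z|^2+\mathbb E\|(I-A)Q\|_F^2 .
$$

A third application gives $\operatorname{tr}(Q\Sigma)\le\mathbb E\operatorname{tr}(QA^2)\le\mathbb E\operatorname{tr}(QA)$. Since $(I-A)^2\preceq I-A$,

$$
\mathbb E\|(I-A)Q\|_F^2\le\mathbb E\operatorname{tr}\{Q(I-A)\}\le\operatorname{tr}\{Q(I-\Sigma)\}.
$$

Combining the three displays proves the lemma. ∎

**Proof of Theorem 2.** Choose an orthonormal basis $(u_j)$ of $\mathcal H$ with each $u_j$ in $U$ or in $U^\perp$. The cost in Definition 1 is the squared Hilbert–Schmidt norm of the map $u\mapsto\xi(u)-\tilde\xi(u)$ into $L^2$. It therefore equals $\sum_j\mathbb E(\xi(u_j)-\tilde\xi(u_j))^2$.

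*Lower bound.* Let $\widetilde X$ be admissible and $u\in U^\perp$. Then $\tilde\xi(u)$ is independent of $\tilde\xi_U$, and conditionally independent of $Y$ given $\tilde\xi_U$. Thus $\mathbb E[\tilde\xi(u)|Y]=0$. By Jensen's inequality,

$$\mathbb E(\xi(u)-\tilde\xi(u))^2\ge\mathbb E\,\zeta(u)^2=\langle\Lambda u,u\rangle.$$

Summing over the basis vectors in $U^\perp$ gives $\mathcal L(U)\ge\tau(U)$.

*Upper bound.* Let $Z$ and $Z^U$ be the coordinate sequences of $X$ and $X^U$ in the basis $(u_j)$. Fix $r$, and let $P$ project onto those of the first $r$ coordinates that belong to $U$. Given $Y=y$, the first $r$ coordinates of $Z$ and $Z^U$ have laws $\mu_y$ and $\mu_y^P$. Lemma 2 and (B.1) give

$$\mathbb E\,W_2^2(\mu_Y,\mu_Y^P)\le4\tau(U).$$

Optimal couplings can be chosen measurably in $y$ (Villani, 2009, Corollary 5.22). Attach the remaining coordinates using their conditional laws. This gives a law for $(Y,Z,\widetilde Z)$ such that $(Y,Z)$ has its original law, $(Y,\widetilde Z)$ has the law of $(Y,Z^U)$, and

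$$\sum_{j\le r}\mathbb E(Z_j-\widetilde Z_j)^2\le4\tau(U).$$

As $r$ varies, these laws on $\mathcal Y\times\mathbb R^{\mathbb N}\times\mathbb R^{\mathbb N}$ have fixed marginals, so they are tight. A weak limit point has the same laws for $(Y,Z)$ and $(Y,\widetilde Z)$. By lower semicontinuity it satisfies the last inequality for every $r$. Then $\widetilde X=\sum_j\widetilde Z_j\Gamma^{1/2}u_j$ is admissible and has cost at most $4\tau(U)$. ∎

**Proof of Corollary 1.** If $U$ is sufficient, then $\mathcal L(U)=0$, so $\tau(U)=0$. If $\tau(U)=0$, the coupling above has $\widetilde X=X$, so $U$ is sufficient. Also, $\tau(U)=0$ exactly when $U\supseteq U_0$.

By (2.1), $M\beta=0$ exactly when $\Gamma^{1/2}\beta\perp U_0$. This identifies $\operatorname{Im}M$.

If $\mathcal S_{Y|X}$ has dimension $d$, then $U_0\subseteq\Gamma^{1/2}\mathcal S_{Y|X}$. The preimage of $U_0$ under $\Gamma^{1/2}$ is sufficient, so minimality forces equality. The remaining claims follow because $\Gamma^{1/2}$ is injective with dense image. ∎

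**Proof of Corollary 2.** By Ky Fan's principle, the minimum of $\tau(U)$ over $\dim U\le k$ is $\tau_k$, attained at $U_k$. Now apply Theorem 2. ∎

## Appendix C. Proof of Theorem 3

We use three further known results.

**(F4)** The Gaussian logarithmic Sobolev inequality: $\mathrm{KL}(h\gamma\|\gamma)\le\frac12\int|\nabla\log h|^2h\,d\gamma$.

**(F5)** The inequality of Brascamp and Lieb (1976): a density $e^{-\Psi}$ with $\Psi$ smooth and $\nabla^2\Psi\succ0$ has covariance at most $\mathbb E(\nabla^2\Psi)^{-1}$.

**(F6)** The variational inequality: $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^f$.

**Lemma 3.** *In the setting of Lemma 2, $\mathrm{KL}(\mu\|\mu^P)\ge\frac12|Q\bar z|^2$. If also $h>0$ and $\log h+L|z|^2/2$ is convex, then*

$$\mathrm{KL}(\mu\|\mu^P)\le\tfrac12|Q\bar z|^2+\tfrac L2\operatorname{tr}\{Q(I-\Sigma)\}.$$

*Proof.* The lower bound is (F6) with $f(z)=\langle Q\bar z,z\rangle$.

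For the upper bound, suppose first that $V=-\log h$ is smooth. Then $H=\nabla^2V$ satisfies $0\preceq H\preceq LI$. Applying (F4) on each fiber $\{Pz=\text{const}\}$ gives

$$\mathrm{KL}(\mu\|\mu^P)\le\tfrac12\mathbb E_\mu|Q\nabla V|^2.$$

Fix a unit vector $u$ and write $z_u=\langle z,u\rangle$. Integration by parts gives $\mathbb E_\mu[(\partial_uV+z_u)f]=\mathbb E_\mu\partial_uf$. Taking $f=\partial_uV$ and $f=z_u$, and subtracting,

$$
\mathbb E_\mu(\partial_uV)^2=\mathbb E_\mu\langle Hu,u\rangle-\langle(I-\Sigma)u,u\rangle+\langle\bar z,u\rangle^2 .
$$

By (F5),

$$\Sigma\preceq\mathbb E_\mu(I+H)^{-1}\preceq I-\frac{\mathbb E_\mu H}{1+L}.$$

Hence $\mathbb E_\mu(\partial_uV)^2\le\langle\bar z,u\rangle^2+L\langle(I-\Sigma)u,u\rangle$. Summing over an orthonormal basis of the image of $Q$ proves the smooth case.

In general, put $h^t(z)=\mathbb Eh(\sqrt t\,z+\sqrt{1-t}\,G)$. This function is smooth, positive and log-concave. Mixtures of log-convex functions are log-convex, so $h^t$ satisfies the same curvature bound. The measure $h^t\gamma$ is the law of $\sqrt t\,Z+\sqrt{1-t}\,G$. Its mean is $\sqrt t\,\bar z$ and its covariance is $I-t(I-\Sigma)$. Let $t\uparrow1$ and use the joint weak lower semicontinuity of $\mathrm{KL}$. ∎

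**Proof of Theorem 3.** Use the basis from the proof of Theorem 2. Since $\xi_{U^\perp}$ is independent of $\xi_U$, the quantity $I(Y;X|\xi_U)$ is the relative entropy of the law of $(Y,Z)$ with respect to that of $(Y,Z^U)$. It is therefore the increasing limit of $\mathbb E\,\mathrm{KL}(\mu_Y\|\mu_Y^P)$ as $r\to\infty$.

Under the curvature condition in (ii), formula (B.2) shows that $h_y(z)e^{L|z|^2/2}$ is a mixture of log-convex functions. Lemma 3 and (B.1) now prove (ii).

For (i), replace $h_y$ by $h_y^t$. This replaces $\Lambda$ by $t\Lambda$. The function $h_y^t(z)\exp\{t|z|^2/(2(1-t))\}$ is the Laplace transform of a positive measure, so it is log-convex. Lemma 3 applies with $L=t/(1-t)$, and $(1+L)t=t/(1-t)$. ∎

## Appendix D. Proofs of Theorem 4 and Proposition 1

**Proof of Theorem 4.** By Theorem 2 and Corollary 2, it suffices to prove

$$\mathbb E\,\tau(\widehat U)\le C(\tau_k+a_m+b_m+km/n).$$

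The algorithm depends on $e_1,\ldots,e_m$ only through their span. We may therefore assume that the $u_j=\Gamma^{1/2}e_j$ are orthonormal and diagonalize the compression $\Lambda_m$ of $\Lambda$ to $V_m$. Its eigenvalues $\rho_1'\ge\cdots\ge\rho_m'$ satisfy $\rho_j'\le\rho_j$. The entries of $\mathbb X$ are now independent standard normal variables.

Let $\widehat Q$ project onto the orthogonal complement of $\widehat U$ in $V_m\cong\mathbb R^m$. Then

$$\tau(\widehat U)=a_m+\operatorname{tr}(\widehat Q\Lambda_m).$$

Let $l$ be the number of $j\le k$ with $\rho_j'\ge1/n$. Then

$$
\sum_{j>l}\rho_j'\le\tau_k+k/n. \tag{D.1}
$$

*Step 1: noise bounds.* Write $\mathbb X=\mathbb Z+E$. Given the responses, the rows $E_i$ are independent and centered. By Lemma 1, (F1) and (F2), their conditional moment generating functions satisfy $\mathbb E e^{\langle v,E_i\rangle}\le e^{|v|^2/2}$.

The projection $W$ depends only on the responses and has rank at most $m+1$. For unit vectors $v\in\mathbb R^m$ and $w\in\operatorname{Im}W$, the variable $w^\top Ev$ is conditionally sub-Gaussian with variance proxy one. A union bound over $1/4$-nets of the two spheres shows that $N=E^\top W/\sqrt n$ satisfies $\mathbb E\|N\|^2\le Cm/n$.

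The sample covariance $\widehat\Sigma=\mathbb X^\top\mathbb X/n$ satisfies $\mathbb E\|\widehat\Sigma-I\|^2\le Cm/n$ (Vershynin, 2018, Section 4.6). So the event $\mathcal E=\{\|\widehat\Sigma-I\|\le1/2\}$ has $\mathbb P(\mathcal E^c)\le Cm/n$. Since $\operatorname{tr}(\widehat Q\Lambda_m)\le k+\tau_k$, the complement $\mathcal E^c$ contributes at most $\tau_k+Ckm/n$.

*Step 2: the empirical inverse means.* Let $\mathbb Z_l$ be $\mathbb Z$ with all but its first $l$ columns set to zero. Put

$$
F=\mathbb X^\top W/\sqrt n,\qquad D=\mathbb Z_l^\top/\sqrt n,\qquad \Delta=(\mathbb Z^\top W-\mathbb Z_l^\top)/\sqrt n .
$$

Then $F=D+\Delta+N$ and $\operatorname{rank}D\le k$. By (D.1), $\mathbb E\|\Delta\|_F^2\le2b_m+2(\tau_k+k/n)$.

Define $F_k$ so that $\widehat\Sigma^{-1/2}F_k$ is the rank-$k$ truncated singular value decomposition of $\widehat\Sigma^{-1/2}F$. By Step 4 of the algorithm, the columns of $\widehat\Sigma^{-1}F_k$ lie in $\widehat U$.

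We use the basic inequality of reduced-rank regression, as in Bunea, She and Wegkamp (2011). With $B=\widehat\Sigma^{-1/2}(F_k-D)$, the optimality of the truncation gives

$$\|B\|_F^2\le2\langle B,\widehat\Sigma^{-1/2}(\Delta+N)\rangle.$$

Since $\operatorname{rank}B\le2k$, on $\mathcal E$ we obtain

$$\|F_k-D\|_F\le C(\|\Delta\|_F+\sqrt k\,\|N\|).$$

Also $\|\widehat\Sigma^{-1/2}F\|\le1$, so $\|F_k\|\le C$ on $\mathcal E$. Hence

$$\|\widehat QF_k\|_F=\|\widehat Q(I-\widehat\Sigma^{-1})F_k\|_F\le C\sqrt k\,\|\widehat\Sigma-I\|.$$

Combining these bounds with Step 1,

$$
\mathbb E\big[\|\widehat QD\|_F^2\,1_{\mathcal E}\big]\le C(\tau_k+b_m+km/n). \tag{D.2}
$$

*Step 3: from the sample to the population.* Assume $l\ge1$, since otherwise (D.1) finishes the proof. Let $\zeta=(\zeta(u_j))_{j\le l}$ and $\psi_j=\zeta_j/\sqrt{\rho_j'}$. The $\psi_j$ are orthonormal in $L^2$. Let $\widehat G$ be their empirical Gram matrix, and let $R$ be the $m\times l$ matrix with diagonal entries $\sqrt{\rho_j'}$ and zeros elsewhere.

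Then $DD^\top=R\widehat GR^\top$. Since $|1-\sqrt x|\le|1-x|$ for $x\ge0$,

$$
\|\widehat QR\|_F\le\|\widehat QR\widehat G^{1/2}\|_F+\|R(I-\widehat G^{1/2})\|_F\le\|\widehat QD\|_F+\|R(I-\widehat G)\|_F. \tag{D.3}
$$

The matrix $R\widehat G$ is an average of $n$ independent terms with mean $R$. Therefore

$$\mathbb E\|R(I-\widehat G)\|_F^2\le n^{-1}\sum_{j\le l}\mathbb E[\psi_j^2|\zeta|^2].$$

As $\zeta$ is a conditional mean of a standard Gaussian vector, $\mathbb E\psi_j^4\le3n^2$ and $\mathbb Ee^{|\zeta|^2/4}\le2^{l/2}$. Apply Jensen's inequality under the probability $\psi_j^2\,d\mathbb P$, followed by Cauchy–Schwarz:

$$
\mathbb E[\psi_j^2|\zeta|^2]\le8\log\mathbb E\big[\psi_j^2e^{|\zeta|^2/8}\big]\le4\log(3n^2)+2l\log2\le Cm .
$$

Thus the last term in (D.3) has second moment at most $Ckm/n$.

Finally, $\operatorname{tr}(\widehat Q\Lambda_m)\le\|\widehat QR\|_F^2+\tau_k+k/n$ by (D.1). Together with (D.2), (D.3) and the bound on $\mathcal E^c$, this proves the theorem. ∎

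**Proof of Proposition 1.** The sum defining $\Omega$ is a squared Hilbert–Schmidt norm, so any orthonormal basis may be used in it.

(i) By (2.1), $\mathcal K$ and the constants span a dense subspace of $L^2(\mathbb P_Y)$. Since $\sum_j\operatorname{var}\zeta(\phi_j)<\infty$, the first sum in $\Omega$ can be made arbitrarily small by a finite-rank $G$. Now let $\epsilon\to0$.

(ii) Let $\mathsf S:\mathcal K\to\mathbb R^n$ be evaluation at the responses. Then $J\mathsf S\mathsf S^*J=\mathbb K$. So for $g\in\mathcal K$,

$$|(I-W)\mathsf Sg|^2\le\lambda_{m+1}(\mathbb K)\|g\|_{\mathcal K}^2\le m^{-1}\operatorname{tr}(\mathbb K)\|g\|_{\mathcal K}^2 .$$

Moreover $\mathbb E\operatorname{tr}\mathbb K\le n\,\mathbb E\|Y-Y'\|$. Write the $j$th column of $\mathbb Z$ as $\mathsf SGu_j$, plus a constant vector, plus a residual with centered entries. Since $(I-W)\mathbf 1=0$, summing over $j$ and minimizing over $G$ gives the bound.

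If $Y$ takes at most $m+1$ values, then $\mathbb K$ has rank at most $m$. By strong negative type, $\operatorname{Im}W$ consists of all vectors that are constant on each observed class. Hence $(I-W)\mathbb Z=0$.

(iii) For every $u$ and $G$,

$$
\begin{aligned}
\langle\Lambda u,u\rangle&=\mathbb E[\zeta(u)\{\zeta(u)-(Gu)(Y)\}]+\mathbb E[\xi(u)(Gu)(Y)]\\
&\le\tfrac12\langle\Lambda u,u\rangle+\tfrac12\operatorname{var}\{\zeta(u)-(Gu)(Y)\}+\tfrac\epsilon2\|Gu\|_{\mathcal K}^2+\tfrac1{2\epsilon}\langle\bar Mu,u\rangle .
\end{aligned}
$$

Rearrange, sum over an orthonormal basis of $U^\perp$, and minimize over $G$. ∎

## Appendix E. Proof of Theorem 5

The upper bound is Theorem 4 with $m=m_*$.

For the lower bound, put $m=m_*$ and $\delta^2=km/(16n)$. Then $\delta^2\le m^{-2s}/16$. Let $u_1,\ldots,u_m$ be an orthonormal basis of $V_m$. Take independent uniform signs $\sigma_{ji}$, and for $j\le k$ define

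$$\sigma_j=\sum_{i\le m}\sigma_{ji}u_i,\qquad\theta_j=\delta\sigma_j/\sqrt m .$$

The response is a pair $(j,\eta)\in\{1,\ldots,k\}\times\{\pm1\}$, coded by $2k$ distinct points of $\mathcal Y$. Its likelihood is

$$p(j,\eta\,|\,X)=k^{-1}\Phi\big(\eta\,\xi(\theta_j)\big),$$

where $\Phi$ is the standard normal distribution function. Each $\xi(\theta_j)$ is a continuous linear functional of $X$, so Assumption 2 holds. Gaussian integration by parts gives

$$
\Lambda=\frac{2}{\pi(1+\delta^2)}\cdot\frac1k\sum_{j\le k}\theta_j\otimes\theta_j .
$$

This operator has rank at most $k$. We have $a_{m'}\le\delta^2$ for $m'<m$ and $a_{m'}=0$ for $m'\ge m$. Also $b_{m'}=0$ for $m'\ge2k$, by Proposition 1. Hence every such law belongs to $\mathcal P_n(k,s)$.

Compare each law with the one having all $\theta_j=0$. The relative entropy per observation is at most the $\chi^2$ divergence, which is

$$k^{-1}\sum_j\mathbb E\{2\Phi(\xi(\theta_j))-1\}^2\le\delta^2.$$

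The mutual information between the signs and the sample is therefore at most $n\delta^2=km/16$.

Fix a subspace $U$ of dimension at most $k$, and let $G$ be standard Gaussian in $U$. Using $\cosh x\le e^{x^2/2}$,

$$
\mathbb E\,e^{\|P_U\sigma_j\|^2/4}=\mathbb E\,e^{\langle G,\sigma_j\rangle/\sqrt2}\le\mathbb E\,e^{\|G\|^2/4}\le2^{k/2}.
$$

Apply (F6) to the joint law of the signs and the sample, with the product of their marginals as reference. For any estimator $\widehat U$ of dimension at most $k$, this gives

$$
\mathbb E\sum_{j\le k}\|P_{\widehat U}\sigma_j\|^2\le\frac{km}{4}+2k^2\log2\le\frac{km}{2},
$$

where the last step uses $m\ge6k$. By the lower bound in Theorem 2,

$$
\mathbb E\,\mathcal L(\widehat U)\ge\frac{2\delta^2}{\pi(1+\delta^2)}\Big(1-\frac1{km}\,\mathbb E\sum_{j\le k}\|P_{\widehat U}\sigma_j\|^2\Big)\ge\frac{\delta^2}{4}\ge\frac1{128}\Big(\frac kn\Big)^{2s/(2s+1)} .
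$$

The maximal risk is at least this average risk, which completes the proof. ∎
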